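\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Or}{\mathcal O}
\newcommand{\Lv}{\mathcal L}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tO}{\widetilde O}

\title{Sharp Last-Iterate Rates for Adam with Large Momentum and a Fixed Second-Moment Parameter on Smooth Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam was introduced with an $O(1/\sqrt T)$ guarantee for convex problems that turned out to be false. The usual repairs modify the update or send the second-moment parameter to one. This paper determines what can be achieved by enlarging only the first-moment parameter. We consider a smooth convex objective whose initial level set is within a bounded distance of the minimizers, and unbiased, bounded stochastic gradients. The law of each gradient coordinate is $\nu$-H\"older in the query point, in Wasserstein distance. The case $\nu=0$ imposes no restriction, and $\nu=1$ covers smooth sample losses. First, for every fixed second-moment parameter and positive stability constant, with momentum and step size tuned to the horizon, the last iterate of Adam has error $\tO(T^{-(1+\nu)/(3+\nu)})$. For $\nu=1$ this is the optimal rate $\tO(1/\sqrt T)$. Second, the exponent is exact for every $\nu\in[0,1]$: no constant momentum parameter and constant step size at most one give the last iterate a better one. Third, the analysis improves the known rate for convex objectives under the PL condition when $\nu>0$, and $\ell_2$ regularization removes the level-set assumption.
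\end{abstract}

\section{Introduction}
Adam \cite{kingma} is the standard optimizer for training neural networks. To minimize $F:\R^d\to\R$, it draws a stochastic gradient $g_t=\Or_F(x_t)$ and performs
\begin{equation}\label{eq:adam}
\begin{aligned}
v_{t+1}&=\beta v_t+(1-\beta)g_t, & u_{t+1}&=\beta'u_t+(1-\beta')g_t^2,\\
s_t&=1/(\sqrt{u_{t+1}}+G_0), & x_{t+1}&=x_t-\eta\, s_t\circ v_{t+1},
\end{aligned}
\end{equation}
with coordinate-wise operations and $v_0=u_0=0$. Here $\beta,\beta'\in[0,1)$ are the first- and second-moment parameters, $G_0>0$ is the stability constant, and $\eta$ is the step size. As in \cite{guo}, we omit bias correction.

The original analysis claimed the rate $O(1/\sqrt T)$ on convex problems. Reddi et al.\ \cite{reddi} showed that Adam with fixed parameters need not converge at all. The rate is recovered if $u_t$ is forced to be monotone, or if $\beta'$ tends to one. Both repairs make the scaling $s_t$ nearly constant. With a fixed $\beta'$, as used in practice, $s_t$ keeps fluctuating and its distribution follows the iterate.

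Guo et al.\ \cite{guo} found a different repair. If $\beta$ is close to one, then $v_{t+1}$ is an accurate estimate of the gradient, so every bounded scaling gives descent. This yields the optimal non-convex complexity for any $\beta'$. They emphasize that it needs only a general unbiased oracle, with no continuity in the query point. Their argument does not restore the convex rate, however. Under the $\mu$-PL condition it gives $\tO(1/(\mu^2T))$. Balancing this against the error $O(\mu)$ of a quadratic regularizer leads to $T^{-1/3}$, while SGD attains $T^{-1/2}$. Is the loss caused by the analysis or by Adam?

We show that the answer depends on the continuity of the oracle. Let $F$ be smooth and convex, with its initial level set within a bounded distance of the minimizers, and let the stochastic gradients be bounded. Suppose that the law of each of their coordinates is $\nu$-H\"older in $x$. For fixed $\beta'$ and $G_0$, the best worst-case error of the last iterate over constant $\beta$ and $\eta\le1$ is, up to logarithmic factors,
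\[
T^{-\alpha},\qquad \alpha=\frac{1+\nu}{3+\nu}.
\]
With smooth sample losses ($\nu=1$), the momentum $1-\beta=1/\sqrt T$ proposed in \cite{guo} therefore gives the rate originally claimed for Adam. This needs one sample per step and no projection, and the noise may be asymmetric and depend on $x$. With a general oracle ($\nu=0$), Adam is polynomially slower than SGD, in contrast with the non-convex case.

The main difficulty is that convex analyses measure distance in the metric $1/s_t$ and pay for its total variation, which can be of order $T$ when $\beta'$ is fixed. We first show that large momentum averages $s_t$ to a deterministic function $S(x_t)$. We then control the changes of $S(x_t)$ through products of increments of the path at all dyadic time scales, instead of through its length. Convexity closes the argument: either the path moves no faster than a random walk, or the objective has already decreased.

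Table~\ref{tab:1} compares the results. They concern the dependence on $T$ and $\mu$. Our constants do not depend on $d$, but they grow with $G/G_0$, where $G$ bounds the stochastic gradients, and with $1/(1-\beta')$. We have not optimized them or the powers of the logarithm.

\begin{table}[t]
\centering\small
\caption{Bounds on the objective gap. Our rows concern the last iterate, for smooth objectives and bounded stochastic gradients; those marked $*$ assume a bounded level-set radius. Rates written with $\widetilde\Theta$ are optimal over constant $\beta$ and $\eta\le1$.}\label{tab:1}
\begin{tabular}{llll}
\toprule
Method & Second moment & Setting & Rate\\
\midrule
AMSGrad \cite{reddi,alacaoglu} & running maximum & convex, bounded domain & $\tO(T^{-1/2})$\\
RMSProp \cite{mukkamala} & $\beta'_t\to1$ & convex, bounded domain & $O(T^{-1/2})$\\
Adam, fixed $\beta$ \cite{reddi,ddjw} & fixed $\beta'$ & convex & need not converge\\
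Adam, large $\beta$ \cite{guo} & any $\beta'$ & PL, general oracle & $\tO(1/(\mu^2T))$\\
\midrule
This work$^*$ & any fixed $\beta'$ & convex, $\nu=1$ & $\widetilde\Theta(T^{-1/2})$\\
This work$^*$ & any fixed $\beta'$ & convex, $\nu\in[0,1]$ & $\widetilde\Theta(T^{-(1+\nu)/(3+\nu)})$\\
This work & any fixed $\beta'$ & convex and PL, $\nu=1$ & $\tO(1/(\mu T)+1/(\mu^3T^2))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We discuss only the work on Adam that bears on the roles of $\beta$ and $\beta'$.

\textbf{Fixed Parameters.} The counterexamples of \cite{reddi} have been extended in \cite{zhang,heilman}. Zhang et al.\ \cite{zhang} also prove convergence to a neighborhood of the critical points of a finite sum when $\beta'$ is large and $\beta<\sqrt{\beta'}$. Dereich and Jentzen \cite{dj} describe the limit points through an averaged vector field, computed from independent gradients at a frozen point. Our map $S$ is defined in the same way. Dereich et al.\ \cite{ddjw} give rates on strongly convex problems, assuming bounded iterates, up to an error that depends on $\beta'$ and the batch size. They also show that asymmetric noise can prevent convergence to the minimizer.

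\textbf{Slowly Changing Scalings.} Convex rates of order $T^{-1/2}$ are known for AMSGrad \cite{reddi,alacaoglu} and for RMSProp with $\beta'_t\to1$ \cite{mukkamala}. Kovalev \cite{kovalev} analyzes AdamW with clipped updates on convex problems with unbounded gradients. In the non-convex case, \cite{zou,defossez,wang,hong} obtain optimal or nearly optimal rates by taking $\beta'$ close to one.

\textbf{Large Momentum.} The closest work is \cite{guo}. We take from it the idea of treating $v_{t+1}$ as a gradient estimator, with $\eta$ at most of order $1-\beta$. The exponent $1/3$ in our upper bound for $\nu=0$ is essentially a consequence of that idea. To our knowledge, the faster rates for $\nu>0$ and the lower bounds for $\nu<1$ are new.

\textbf{Tools.} Our dyadic summation is a discrete form of Young's integral estimate \cite{young}, also known as the sewing lemma \cite{gubinelli}. We pass from averages to the last iterate by the argument of Shamir and Zhang \cite{shamir}. One of our hard instances adapts the skewed noise of \cite{reddi}. Another uses the drift that appears when multiplicative noise is smoothed in time, which goes back to Wong and Zakai \cite{wong}.

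\section{Notations and Preliminaries}
\textbf{Notations and Definitions.} The norm $\|\cdot\|$ is Euclidean, and $\circ$ is the coordinate-wise product. We write $\gamma=1-\beta$. The set of minimizers of $F$ is $X_*$, its minimum is $F_*$, and
\[
\Delta(x)=F(x)-F_*,\qquad \Delta_t=\Delta(x_t).
\]
The function $F$ satisfies the $\mu$-PL condition if $\|\nabla F(x)\|^2\ge2\mu\Delta(x)$ for all $x$. For smooth $F$ this implies $\Delta(x)\ge\frac\mu2\dist(x,X_*)^2$ \cite{karimi}.

For real random variables, $W_1(X,Y)$ is the supremum of $|\E f(X)-\E f(Y)|$ over $1$-Lipschitz functions $f$. The regularity of a sequence $(y_t)$ is measured by
\[
[y]_{a,b}=\max_{a\le i<j\le b}\frac{\|y_j-y_i\|}{\sqrt{\eta(j-i)}}.
\]

We use two known tools.

\begin{lemma}[Pinelis \cite{pinelis}, Theorem 3.5]\label{lem:pin}
If $\xi_1,\dots,\xi_n$ are martingale differences in $\R^d$ with $\|\xi_t\|\le M$, then $\Pr(\max_k\|\sum_{t\le k}\xi_t\|\ge r)\le2\exp(-r^2/(2nM^2))$.
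\end{lemma}

\begin{lemma}[Dyadic summation]\label{lem:sew}
Let $\cdot$ denote either the inner product or the coordinate-wise product. Suppose that $\|f_j-f_i\|\,\|w_k-w_j\|\le M(k-i)$ whenever $a\le i<j<k\le b$. Then
\[
\Big\|\sum_{t=a}^{b-1}(f_t-f_a)\cdot(w_{t+1}-w_t)\Big\|\le M(b-a)\lceil\log_2(b-a)\rceil .
\]
\end{lemma}
\begin{proof}
Call the sum $I(a,b)$. It is zero if $b=a+1$. Otherwise put $j=\lfloor(a+b)/2\rfloor$, write $I(a,b)=I(a,j)+I(j,b)+(f_j-f_a)\cdot(w_b-w_j)$, and use induction on $b-a$.
\end{proof}

\section{Analysis of Adam for Convex Minimization}
We consider $\min_{x\in\R^d}F(x)$ under the following conditions. Let $\Lv=\{x:\Delta(x)\le2\Delta_0+1\}$.

\begin{assumption}\label{ass:1}
\leavevmode
\begin{itemize}
\item $F$ is convex, $\nabla F$ is $L$-Lipschitz, $X_*\neq\emptyset$, and $\Delta_0\le\Delta_F$.
\item Given the past, $g_t$ has the law of $\Or_F(x_t)$, where $\E[\Or_F(x)]=\nabla F(x)$.
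\item $\|\Or_F(x)\|\le G$ almost surely for $x\in\Lv$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:2}
For some $\nu\in[0,1]$ and $K>0$, every coordinate $i$ satisfies
\[
W_1\big(\Or_F(x)_i,\Or_F(x')_i\big)\le K\|x-x'\|^\nu\qquad\text{for all }x,x'\in\Lv .
\]
\end{assumption}

\noindent\textbf{Remark:} For $\nu=0$, Assumption~\ref{ass:2} holds automatically with $K=2G$. It holds with $\nu=1$ if $\Or_F(x)=\nabla f(x;\omega)$ and $\E\|\nabla f(x;\omega)-\nabla f(x';\omega)\|\le K\|x-x'\|$. This includes smooth sample losses and mean-square Lipschitz oracles. It also includes absolute-loss regression with bounded features and a response of bounded conditional density. The assumption survives the addition of independent noise. It also survives unbiased stochastic rounding to a fixed grid, because rounding replaces a Lipschitz test function by its linear interpolant.

Throughout this section $\beta'\in[0,1)$ and $G_0>0$ are arbitrary, $T\ge3$, $\delta\in(0,1)$, and
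\[
\ell=C_0\log(T/\delta),
\]
where $C_0$ is a sufficiently large constant depending only on $L,G,K,G_0,\beta',\Delta_F$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and $\dist(x,X_*)\le R$ whenever $F(x)\le F(x_0)$, where $R\ge1$. Let $\alpha=(1+\nu)/(3+\nu)$ and run \eqref{eq:adam} with
\[
1-\beta=T^{-2/(3+\nu)},\qquad \eta=(1-\beta)/\ell^6 .
\]
If $T^\alpha\ge2\ell^7$, then with probability at least $1-\delta$,
\[
F(x_T)-F_*\le10R^2\ell^7\,T^{-\alpha}.
\]
\end{theorem}

\noindent\textbf{Remark:} If the oracle is bounded by $G$ everywhere, then $\Delta_T\le\Delta_F+\eta TG^2/G_0$ always holds. Taking $\delta=T^{-2}$ then gives $\E[\Delta_T]=\tO(T^{-\alpha})$. For $\nu=1$ the exponent is $1/2$, which is the classical statistical limit for stochastic convex optimization \cite{ny}.

\paragraph{An Improved Rate under the PL Condition.}

\begin{theorem}\label{thm:pl}
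Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and $F$ satisfies the $\mu$-PL condition with $\mu\in(0,1]$. Suppose also that
\[
\epsilon_T:=\ell^{28}\Big(\frac1{\mu T}+\frac1{\mu^{2+\nu}T^{1+\nu}}\Big)\le1 .
\]
With $1-\beta=\ell^7/(\mu T)$ and $\eta=(1-\beta)/\ell^6$, we have $F(x_T)-F_*\le\epsilon_T$ with probability at least $1-\delta$.
\end{theorem}

\noindent\textbf{Remark:} For $\nu=0$ this is the rate $\tO(1/(\mu^2T))$ of \cite{guo}, whose result does not need convexity. For $\nu>0$ and $T\ge\mu^{-(1+\nu)/\nu}$ it is $\tO(1/(\mu T))$, the rate of SGD on strongly convex problems.

With $\ell_2$ regularization, the level-set radius can be replaced by the initial distance.

\begin{corollary}\label{cor:wd}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $\mu=T^{-\alpha}$. Run \eqref{eq:adam} with $g_t=\Or_F(x_t)+\mu(x_t-x_0)$ and the parameters of Theorem~\ref{thm:pl}. If $T^\alpha\ge2\ell^{28}$, then with probability at least $1-\delta$,
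\[
F(x_T)-F_*\le\big(2\ell^{28}+\tfrac12\dist(x_0,X_*)^2\big)T^{-\alpha}.
\]
\end{corollary}

\subsection{Sketch of Analysis}\label{sec:sketch}
We begin with a deterministic fact about convex functions. It says that gradient steps tolerate any perturbation whose partial sums grow like a square root.

\begin{lemma}\label{lem:det}
Let $f$ be convex and differentiable, and let $y_{t+1}=y_t-\eta\nabla f(y_{t+1})+w_{t+1}-w_t$ for $0\le t<n$. Write $[y]=[y]_{0,n}$, $[w]=[w]_{0,n}$ and $\mathcal E=[y][w](2+\log_2n)^2$. Then:
\begin{itemize}
\item[(a)] $f(y_j)\le f(y_i)+\mathcal E$ for $0\le i\le j\le n$;
\item[(b)] $f(y_n)\le f(y_0)-\frac12[y]^2+3\mathcal E$;
\item[(c)] $f(y_n)\le f(z)+\|y_0-z\|^2/(\eta n)+\frac12[w]^2+\mathcal E$ for every $z$.
\end{itemize}
\end{lemma}

To put Adam in this form we need some conventions. The positive constants $C,c$ may change from line to line. They depend only on $L,G,K,G_0,\beta',\Delta_F$, and not on $C_0$. We choose $C_0$ last, so $\ell$ exceeds any such constant, and $\ell\ge2+\log_2T$. Put $c_l=1/(G+G_0)$, $c_u=1/G_0$, and
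\[
\Lambda=\ell\sqrt\gamma,\qquad B=\ell^4\Lambda^{1+\nu},\qquad t_0=\lceil2\ell/\gamma\rceil .
\]
The number $\Lambda$ bounds the noise in $v_t$, and $B$ will bound the bias that this noise creates. The remaining lemmas of this section assume Assumptions~\ref{ass:1} and~\ref{ass:2} and
\begin{equation}\label{eq:standing}
\eta=\gamma/\ell^6,\qquad \eta T\ge\ell,\qquad \ell(\Lambda^2+B^2\eta T)\le1 .
\end{equation}
In particular $1/T\le\eta\le\gamma\le\Lambda\le1$ and $t_0<T$.

We analyze the run in which the oracle is queried at the projection of $x_t$ onto the closed convex set $\Lv$. This oracle is bounded by $G$ and satisfies Assumption~\ref{ass:2} on all of $\R^d$, so $s_t\in[c_l,c_u]^d$. Let $T'$ be the minimum of $T$ and the first index with $x_t\notin\Lv$. Up to time $T'$ the run coincides with Adam, and we will show that $T'=T$ with high probability.

\begin{lemma}[Tracking and averaging]\label{lem:avg}
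There is a map $S:\R^d\to[c_l,c_u]^d$ with $\|S(x)-S(x')\|_\infty\le C\|x-x'\|^\nu$ such that the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] $\|\sum_{t=i}^{j-1}(g_t-\nabla F(x_t))\|\le\sqrt{\ell(j-i)}$ for $i<j\le T'$.
\item[(b)] $\|v_{t+1}\|\le2(\|\nabla F(x_t)\|+\Lambda)$ for $t<T'$. If also $t\ge t_0$, then
\[
\|v_{t+1}-\nabla F(x_t)\|\le\|\nabla F(x_t)\|/\ell+2\Lambda/\sqrt\ell .
\]
\item[(c)] For $t_0\le t<T$ we have $s_t\circ v_{t+1}=S(x_t)\circ v_{t+1}+\zeta_t+r_t$, where
\[
\|\zeta_t\|\le C(\|v_{t+1}\|+\Lambda),\qquad \|r_t\|\le C\Lambda^\nu(\|v_{t+1}\|+\Lambda),
\]
and $\|\sum_{t=i}^{j-1}\zeta_t\|\le\ell\sqrt{j-i}$ for $t_0\le i<j\le T$.
\end{itemize}
\end{lemma}

By part (b), a single step gives descent when the gradient is larger than $\Lambda$. This is the mechanism of \cite{guo}. The key lemma below continues the descent for slopes between $B$ and $\Lambda$, where a single step need not decrease $F$.

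\begin{lemma}[Descent below the noise level]\label{lem:win}
Work on the event of Lemma~\ref{lem:avg}. Let $t_0\le a<T'$, $\|\nabla F(x_a)\|\le\Lambda$, $B\le q\le\Lambda$ and $H=\Lambda^2/q^2$. Let $b>a$ be the first index at which one of the following holds:
\[
\text{(i) }[x]_{a,b}>\Lambda,\qquad\text{(ii) }\eta(b-a)\ge H,\qquad\text{(iii) }b=T'.
\]
Then $\eta(b-a)\le2H$, and $\Delta_t\le\Delta_a+\Lambda^2$ for $a\le t\le b$. Moreover, $\Delta_b\le\Delta_a-c\Lambda^2$ if (i) holds, or if (ii) holds and $\Delta_a\ge\max\{\Lambda^2,\,q\dist(x_a,X_*)\}$.
\end{lemma}

Joining such windows gives the next bound, from which both theorems follow.

\begin{lemma}\label{lem:core}
Let $\mu\in(0,1]$, $\mu\eta T\ge\ell$ and $\epsilon\ge\max\{4\Lambda^2,2B^2/\mu\}$. Suppose that $\Delta(x)\ge\frac\mu2\dist(x,X_*)^2$ whenever $\epsilon<\Delta(x)\le4\Delta_0$. Then, on the event of Lemma~\ref{lem:avg}, $T'=T$ and
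\[
\Delta_T\le\epsilon+\Lambda^2+CB^2\eta T .
\]
\end{lemma}

\section{A Matching Lower Bound}
We now show that tuning $\beta$ and $\eta$ cannot improve the exponent in Theorem~\ref{thm:main}. Let $\mathcal P_\nu$ be the class of problems of dimension at most three that satisfy the assumptions of that theorem with $L=G=1$, $K=2$ and $R=\Delta_F=4$, and whose oracle conditions hold on the whole space.

\begin{theorem}\label{thm:lower}
Fix $\nu\in[0,1]$, $\beta'\in[0,1)$ and $G_0>0$. There are $c>0$ and $T_0$ such that, for all $T\ge T_0$, $\beta\in[0,1)$ and $\eta\in(0,1]$, some problem in $\mathcal P_\nu$ makes the iterates \eqref{eq:adam} satisfy
\[
\E[F(x_T)-F_*]\ge c\,T^{-(1+\nu)/(3+\nu)} .
\]
\end{theorem}

\noindent\textbf{Remark:} Averaged SGD has error $O(T^{-1/2})$ on every class $\mathcal P_\nu$ \cite{ny}. The last iterate of tuned Adam therefore matches SGD up to logarithmic factors if and only if $\nu=1$.

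\subsection{Sketch of Analysis}
There are four obstructions. A small step size makes little progress. A small momentum parameter leaves the bias caused by skewed noise. If $\eta$ is much larger than $1-\beta$, a smoothly varying scaling can sustain an oscillation for the whole run. In the remaining regime, momentum correlates the scaling with earlier noise, and this produces a drift.

\begin{lemma}\label{lem:four}
There are $c,C_*,T_0>0$, depending only on $\nu,\beta',G_0$, with the following property. For $T\ge T_0$, $\gamma\in(0,1]$ and $\eta\in(0,1]$, some problem in $\mathcal P_\nu$ has $\E[\Delta_T]$ at least
\begin{itemize}
\item[(a)] $c\min\{1,1/(\eta T)\}$;
\item[(b)] $c\gamma$;
\item[(c)] $c$, if $\gamma\le T^{-1/3}$ and $\eta\ge C_*\gamma$;
\item[(d)] $c\,\eta^\nu\gamma^{(1-\nu)/2}$, if $\gamma\le T^{-1/3}$ and $\eta\le C_*\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
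If $\gamma>T^{-1/3}$, use (b) and $\alpha\ge1/3$. Otherwise, if $\eta\ge C_*\gamma$, use (c). In the remaining case (d) gives error at least $c\eta^{(1+\nu)/2}$. This is enough when $\eta\ge T^{-2/(3+\nu)}$, and (a) covers smaller $\eta$.
\end{proof}

\section{Conclusion}
For smooth convex problems with bounded stochastic gradients and a bounded level-set radius, we have found the exact last-iterate exponent of Adam with fixed $\beta'$ and tuned constant $\beta$ and $\eta\le1$. Large momentum alone restores the rate $\tO(1/\sqrt T)$ when the gradient law is Lipschitz in the query point. It gives only $T^{-1/3}$ for a general oracle. Our lower bound does not cover time-varying parameters or other output rules, and the sharp dependence on $G/G_0$ is not addressed.

\appendix

\section{Proof of Lemma~\ref{lem:det}}
For any $z$, convexity gives
\begin{align*}
\eta(f(y_{t+1})-f(z))&\le\langle y_t-y_{t+1}+w_{t+1}-w_t,\;y_{t+1}-z\rangle\\
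&\le\tfrac12\|y_t-z\|^2-\tfrac12\|y_{t+1}-z\|^2+\langle w_{t+1}-w_t,\;y_{t+1}-z\rangle .
\end{align*}
Sum over $i\le t<j$ and put $h=\eta(j-i)$. In the last term write
\[
y_{t+1}-z=(y_i-z)+(y_t-y_i)+(y_{t+1}-y_t).
\]
The first part contributes at most $[w]\sqrt h\,\|y_i-z\|$. The second contributes at most $[y][w]h\lceil\log_2n\rceil$, by Lemma~\ref{lem:sew}. The third contributes at most $[y][w]h$. Let $\mathcal E_0=[y][w](2+\log_2n)$, and let $A_{i,j}$ be the mean of $f(y_{i+1}),\dots,f(y_j)$. Dividing by $h$ gives
\begin{equation}\label{eq:regret}
A_{i,j}+\frac{\|y_j-z\|^2}{2h}\le f(z)+\frac{\|y_i-z\|^2}{2h}+\frac{[w]\,\|y_i-z\|}{\sqrt h}+\mathcal E_0 .
\end{equation}
Taking $z=y_i$ shows that $f(y_i)\ge A_{i,j}-\mathcal E_0$. Hence $A_{i-1,j}\ge A_{i,j}-\mathcal E_0/(j-i+1)$. Starting from $A_{j-1,j}=f(y_j)$, we obtain
\begin{equation}\label{eq:last}
f(y_j)\le A_{i,j}+\mathcal E_0\ln n\qquad(i<j).
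\end{equation}
Note that $\mathcal E_0(1+\ln n)\le\mathcal E$. Part (a) follows from \eqref{eq:regret} and \eqref{eq:last} with $z=y_i$. Part (c) follows with $i=0$, $j=n$ and the inequality $rs\le(r^2+s^2)/2$.

For (b), choose $i<j$ attaining $[y]$ and take $z=y_i$ in \eqref{eq:regret}. Then $\frac12[y]^2\le f(y_i)-A_{i,j}+\mathcal E_0$. By (a), $f(y_i)\le f(y_0)+\mathcal E$ and $A_{i,j}\ge f(y_n)-\mathcal E$. \qed

\section{Proof of Lemma~\ref{lem:avg}}
Let $\E_t$ denote expectation given $g_0,\dots,g_{t-1}$, and let $m=\lceil\ell\rceil\le t_0$. Define
\[
\xi_t=g_t-\E_tg_t,\qquad \zeta_t=(s_t-\E_{t-m}s_t)\circ v_{t-m}\quad(t\ge m).
\]

\paragraph{Concentration.} The $\xi_t$ are martingale differences bounded by $2G$, and $\xi_t=g_t-\nabla F(x_t)$ for $t<T'$. Along each residue class modulo $m+1$, the $\zeta_t$ are martingale differences bounded by $c_uG$. Apply Lemma~\ref{lem:pin} and a union bound over at most $2T^2$ sums. With probability at least $1-\delta$, every sum of $n$ consecutive $\xi_t$, and every sum of $n$ consecutive $\zeta_t$ from one class, has norm at most $\sqrt{\ell n/3}$.

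This proves (a). Summing over the $m+1\le3\ell$ classes and using the Cauchy--Schwarz inequality proves the bound on $\sum\zeta_t$ in (c).

\paragraph{Tracking.} Let $\bar\xi_{t+1}=\gamma\sum_{k=0}^t\beta^k\xi_{t-k}$. This equals $\gamma$ times the mean of $\sum_{k<\min\{n,t+1\}}\xi_{t-k}$ over a geometric variable $n\ge1$ of mean $1/\gamma$. Jensen's inequality gives $\|\bar\xi_{t+1}\|\le\sqrt{\gamma\ell}=\Lambda/\sqrt\ell$.

For $t<T'$ put
\[
e_t=v_{t+1}-\bar\xi_{t+1}-\nabla F(x_t),\qquad N_t=\|\nabla F(x_t)\|+\Lambda/\sqrt\ell,\qquad \theta_t=\|e_t\|/N_t .
\]
Then $e_0=-\beta\nabla F(x_0)$ and $e_{t+1}=\beta(e_t+\nabla F(x_t)-\nabla F(x_{t+1}))$. Let $\kappa=Lc_u/\ell^6\le1/8$. If $\theta_t\le1$, then $\|v_{t+1}\|\le2N_t$, so $\|\nabla F(x_{t+1})-\nabla F(x_t)\|\le2\kappa\gamma N_t$. Therefore
\[
\theta_{t+1}\le\frac{(1-\gamma)\theta_t+2\kappa\gamma}{1-2\kappa\gamma}\le\Big(1-\frac\gamma2\Big)\theta_t+4\kappa\gamma .
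\]
Since $\theta_0\le1$, induction gives $\theta_t\le1$ and $\theta_t\le e^{-\gamma t/2}+8\kappa$. For $t\ge t_0$ the last bound is at most $1/\ell$. This proves (b).

\paragraph{Averaging.} Define
\[
\psi(X_0,\dots,X_m)=\Big(G_0+\Big(\sum_{k=0}^m(1-\beta')\beta'^kX_k^2\Big)^{1/2}\Big)^{-1},\qquad S(x)_i=\E\,\psi(X_0,\dots,X_m),
\]
where the $X_k$ are independent copies of the $i$th coordinate of the oracle at $x$. The function $\psi$ is Lipschitz in $X_k$ with constant $G_0^{-2}\beta'^{k/2}$, and these constants sum to at most $C$. Replacing the arguments one at a time and using Assumption~\ref{ass:2} gives $\|S(x)-S(x')\|_\infty\le C\|x-x'\|^\nu$.

Next, $|s_{t,i}-\psi(g_{t,i},\dots,g_{t-m,i})|\le C\beta'^{m/2}\le C/T$. We replace $g_{t,i},g_{t-1,i},\dots,g_{t-m,i}$, in this order, by independent draws at $x_{t-m}$. When $g_{j,i}$ is replaced, all later gradients have already been replaced. Given $g_0,\dots,g_{j-1}$ and those draws, $g_{j,i}$ still has the oracle law at $x_j$. Since $\|x_j-x_{t-m}\|\le m\eta c_uG\le\gamma$, this replacement changes the conditional expectation by at most $G_0^{-2}\beta'^{(t-j)/2}K\gamma^\nu$. Summing over $j$ and comparing $S(x_{t-m})$ with $S(x_t)$, we get
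\[
\|\E_{t-m}s_t-S(x_t)\|_\infty\le C\gamma^\nu .
\]
The decomposition in (c) holds with
\[
r_t=(\E_{t-m}s_t-S(x_t))\circ v_{t+1}+(s_t-\E_{t-m}s_t)\circ(v_{t+1}-v_{t-m}).
\]
Finally, $\|v_{t+1}-v_{t-m}\|\le2(m+1)\gamma G\le C\Lambda^2$. Since $\gamma\le\Lambda\le1$, the bounds on $\|r_t\|$ and $\|\zeta_t\|$ follow. \qed

\section{Proof of Lemma~\ref{lem:win}}
We have $H\ge1\ge\eta$, so $\eta(b-a)\le2H$. The condition $q\ge B$ gives
\begin{equation}\label{eq:small}
\Lambda^\nu\sqrt H\le\ell^{-4}.
\end{equation}
Condition (i) fails before $b$, and the last step has length at most $\eta c_uG\le\Lambda\sqrt\eta$. Hence $[x]_{a,b}\le2\Lambda$.

\paragraph{Step 1: the gradients stay small.} Let $n_1=\lceil1/\eta\rceil$, so that $1\le\eta n_1\le2$, and let $a\le t\le b$. If $t\le a+n_1$, smoothness gives $\|\nabla F(x_t)\|\le C\Lambda$. Otherwise, for $t-n_1\le j<t$, smoothness and Lemma~\ref{lem:avg}(b) give
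\[
\|v_{j+1}-\nabla F(x_t)\|\le\|\nabla F(x_t)\|/\ell+C\Lambda .
\]
Project $x_{t-n_1}-x_t=\eta\sum_js_j\circ v_{j+1}$ on the direction of $\nabla F(x_t)$. This yields
\[
2\sqrt2\,\Lambda\ge\eta n_1\big((c_l-c_u/\ell)\|\nabla F(x_t)\|-C\Lambda\big).
\]
So $\|\nabla F(x_t)\|\le C\Lambda$ in this case too. Using Lemma~\ref{lem:avg} and $\|v_a-v_{a+1}\|\le2\gamma G$, we conclude that
\begin{equation}\label{eq:inwin}
\begin{aligned}
\|\nabla F(x_t)\|+\|v_t\|&\le C\Lambda &&(a\le t\le b),\\
\|\zeta_t\|\le C\Lambda,\quad\|r_t\|&\le C\Lambda^{1+\nu} &&(a\le t<b).
\end{aligned}
\end{equation}

\paragraph{Step 2: freezing the scaling.} Let $M_t=S(x_a)/S(x_t)$ coordinate-wise, and $Z_t=x_t+\eta\sum_{j=a}^{t-1}\zeta_j$. By Lemma~\ref{lem:avg}(c),
\[
M_t\circ(Z_{t+1}-Z_t)=-\eta S(x_a)\circ v_{t+1}-\eta M_t\circ r_t .
\]
Therefore $x_{t+1}=x_t-\eta S(x_a)\circ\nabla F(x_{t+1})+w_{t+1}-w_t$, where
\begin{equation}\label{eq:w}
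w_{t+1}-w_t=\eta S(x_a)\circ(\nabla F(x_{t+1})-v_{t+1})-\eta\zeta_t-\eta M_t\circ r_t+(1-M_t)\circ(Z_{t+1}-Z_t).
\end{equation}
We claim that
\begin{equation}\label{eq:wbound}
[w]_{a,b}\le C\Lambda\ell^{-3}.
\end{equation}
Fix $a\le i<j\le b$ and put $h=\eta(j-i)\le2H$. We bound the sum over $i\le t<j$ of each term in \eqref{eq:w} by $C\Lambda\ell^{-3}\sqrt h$.

\emph{First term.} Since $v_{t+1}=g_t-\frac\beta\gamma(v_{t+1}-v_t)$,
\[
\sum_{t=i}^{j-1}(v_{t+1}-\nabla F(x_{t+1}))=\sum_{t=i}^{j-1}(g_t-\nabla F(x_t))-\frac\beta\gamma(v_j-v_i)+\nabla F(x_i)-\nabla F(x_j).
\]
By Lemma~\ref{lem:avg}(a) and \eqref{eq:inwin}, $\eta$ times the norm of this sum is at most $\sqrt{\ell\eta h}+C\Lambda\eta/\gamma$. Bounding each summand separately shows that it is also at most $C\Lambda h$. Hence it is at most
\[
\sqrt{\ell\eta h}+C\Lambda\sqrt{h\eta/\gamma}\le C\Lambda\ell^{-3}\sqrt h .
\]

\emph{Second term.} Lemma~\ref{lem:avg}(c) gives the bound $\ell\sqrt{\eta h}=\Lambda\ell^{-3}\sqrt h$.

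\emph{Third term.} By \eqref{eq:inwin} and \eqref{eq:small}, its sum is at most $C\Lambda^{1+\nu}h\le C\Lambda\ell^{-4}\sqrt h$.

\emph{Fourth term.} Consider any $n'$ consecutive steps in the window, and put $h'=\eta n'$. The increments of $x$ and $Z$ over them are at most $C\Lambda h'$ by \eqref{eq:inwin}. They are also at most $C\Lambda\sqrt{h'}$, by $[x]_{a,b}\le2\Lambda$ and the bound for the second term. Moreover,
\[
\|M_t-M_{t'}\|_\infty\le C\|x_t-x_{t'}\|^\nu,\qquad \min\{h',\sqrt{h'}\}^{1+\nu}\le h' .
\]
The proof of Lemma~\ref{lem:sew} uses only $\|f\cdot w\|\le\|f\|\|w\|$. For the coordinate-wise product it therefore remains valid with $\|f\|_\infty$ in place of $\|f\|$. It gives
\[
\Big\|\sum_{t=i}^{j-1}(M_t-M_i)\circ(Z_{t+1}-Z_t)\Big\|\le C\ell\Lambda^{1+\nu}h\le C\Lambda\ell^{-3}\sqrt h .
\]
Since $H\ge1$, we also have $\|1-M_i\|_\infty\le C(\Lambda\sqrt H)^\nu\le C\Lambda^\nu\sqrt H\le C\ell^{-4}$. Thus $\|(1-M_i)\circ(Z_j-Z_i)\|\le C\Lambda\ell^{-4}\sqrt h$. This proves \eqref{eq:wbound}.

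\paragraph{Step 3: descent.} Let $D$ be the diagonal matrix with entries $S(x_a)$. Apply Lemma~\ref{lem:det} to $f(y)=F(D^{1/2}y)$, $y_t=D^{-1/2}x_{a+t}$ and the perturbation $D^{-1/2}w_{a+t}$. By \eqref{eq:wbound}, the quantities $\mathcal E$ and $[w]^2$ of that lemma are at most $C\Lambda^2/\ell$. Part (a) gives $\Delta_t\le\Delta_a+\Lambda^2$.

If (i) holds, then $[y]^2\ge\Lambda^2/c_u$, and part (b) gives $\Delta_b\le\Delta_a-c\Lambda^2$.

Suppose that (ii) holds and $\Delta_a\ge\max\{\Lambda^2,q\dist(x_a,X_*)\}$. Let $x_*$ be the minimizer nearest to $x_a$, let $c_1=\min\{1,c_l/2\}$, and put
\[
z=x_a+\frac{c_1\Lambda^2}{\Delta_a}(x_*-x_a).
\]
Convexity gives $F(z)\le F(x_a)-c_1\Lambda^2$. Also $\|z-x_a\|\le c_1\Lambda^2/q=c_1\Lambda\sqrt H$. Part (c), applied at $D^{-1/2}z$, yields
\[
\Delta_b\le\Delta_a-c_1\Lambda^2+c_1^2\Lambda^2/c_l+C\Lambda^2/\ell\le\Delta_a-c_1\Lambda^2/4 .
\]
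This completes the proof. \qed

\section{Proofs of Lemma~\ref{lem:core}, Theorems~\ref{thm:main} and~\ref{thm:pl}, and Corollary~\ref{cor:wd}}
\begin{proof}[Proof of Lemma~\ref{lem:core}]
Smoothness gives
\[
\Delta_{t+1}\le\Delta_t-\eta\langle\nabla F(x_t),s_t\circ v_{t+1}\rangle+\tfrac12L\eta^2c_u^2\|v_{t+1}\|^2 .
\]
By Lemma~\ref{lem:avg}(b), for $t<T'$,
\begin{align}
\Delta_{t+1}&\le\Delta_t+C\eta(\|\nabla F(x_t)\|^2+\Lambda^2),\label{eq:s1}\\
\Delta_{t+1}&\le\Delta_t-\tfrac12c_l\eta\|\nabla F(x_t)\|^2\qquad\text{if }t\ge t_0\text{ and }\|\nabla F(x_t)\|>\Lambda.\label{eq:s2}
\end{align}
Since $\|\nabla F(x)\|^2\le2L\Delta(x)$ and $\eta t_0\le3\ell^{-5}$, inequality \eqref{eq:s1} gives
\begin{equation}\label{eq:burn}
\Delta_t\le2(\Delta_0+\Lambda^2)\qquad(t\le\min\{t_0,T'\}).
\end{equation}

We next show that
\begin{equation}\label{eq:mono}
\Delta_j\le\Delta_i+\Lambda^2+CB^2\eta(j-i)\qquad(t_0\le i\le j\le T').
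\end{equation}
Divide the time after $i$ into blocks. A block starting at $a$ is chosen as follows.
\begin{itemize}
\item If $\|\nabla F(x_a)\|>\Lambda$, take one step. It decreases $F$ by \eqref{eq:s2}.
\item If $\|\nabla F(x_a)\|\le\Lambda<B$, take one step. It increases $F$ by at most $CB^2\eta$, by \eqref{eq:s1}.
\item Otherwise take the window of Lemma~\ref{lem:win} with $q=B$. In case (i) it decreases $F$. In case (ii) it increases $F$ by at most $\Lambda^2=B^2H\le B^2\eta(b-a)$.
\end{itemize}
If $j$ falls in a window, that final window contributes at most $\Lambda^2$. This proves \eqref{eq:mono}. By \eqref{eq:burn}, \eqref{eq:mono} and \eqref{eq:standing}, we have $\Delta_{T'}\le2\Delta_0+1$. Hence $x_{T'}\in\Lv$ and $T'=T$.

By \eqref{eq:mono}, it remains to find $t\in[t_0,T]$ with $\Delta_t\le\epsilon$. Suppose there is none. Then \eqref{eq:burn} and $\epsilon\ge4\Lambda^2$ imply $\Delta_0>\Lambda^2$, so $\Delta_{t_0}\le4\Delta_0$.

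We divide $[t_0,T]$ into new blocks. At a starting time $a$ with $\epsilon<\Delta_a\le4\Delta_0$, put $q=\sqrt{\mu\Delta_a/2}$. Then $q\ge B$ and $q\dist(x_a,X_*)\le\Delta_a$, so convexity gives $\|\nabla F(x_a)\|\ge q$. If $\|\nabla F(x_a)\|>\Lambda$, take one step. Otherwise $q\le\Lambda$, and we take the window of Lemma~\ref{lem:win}, for which $\Lambda^2=q^2H\ge\frac12q^2\eta(b-a)$. In both cases, a block ending at $b<T$ satisfies
\[
\Delta_b\le\big(1-c\mu\eta(b-a)\big)\Delta_a .
\]
In particular the construction can be continued.

Every block has $\eta(b-a)\le\max\{\eta,4\Lambda^2/(\mu\epsilon)\}\le1/\mu$. The start $a$ of the last block therefore satisfies $\mu\eta(a-t_0)\ge\ell-2$. It follows that $\Delta_a\le4\Delta_Fe^{-c(\ell-2)}\le1/T\le\epsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parameters give
\[
\eta T=\ell^{-6}T^\alpha,\qquad \Lambda^2\le\ell^2T^{-\alpha},\qquad B^2\le\ell^{12}T^{-2\alpha}.
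\]
So \eqref{eq:standing} follows from $T^\alpha\ge2\ell^7$. Take $\mu=\ell^7T^{-\alpha}\le1$ and $\epsilon=8\mu R^2$. Then $\mu\eta T=\ell$ and $\epsilon\ge\max\{4\Lambda^2,2B^2/\mu\}$.

Let $\Delta(x)\le4\Delta_0$, and let $x_*$ be the projection of $x$ onto $X_*$. The point $x_*+(x-x_*)/4$ has the same projection, and its gap is at most $\Delta_0$. Hence $\dist(x,X_*)\le4R$, and $\frac\mu2\dist(x,X_*)^2\le\epsilon$. Lemma~\ref{lem:core} now gives
\[
\Delta_T\le(8R^2\ell^7+\ell^2+C\ell^6)T^{-\alpha}\le10R^2\ell^7T^{-\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Here $\mu\eta T=\ell$, $\Lambda^2=\ell^9/(\mu T)$ and $B^2\eta T\le\ell^{27}\mu^{-2-\nu}T^{-1-\nu}$. Thus $\ell(\Lambda^2+B^2\eta T)\le\epsilon_T\le1$, and \eqref{eq:standing} holds. The PL condition gives the growth condition of Lemma~\ref{lem:core}. With $\epsilon=\max\{4\Lambda^2,2B^2/\mu\}$ we obtain $\Delta_T\le C(\Lambda^2+B^2\eta T)\le\epsilon_T$.
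\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wd}]
The run is Adam on $F_\mu(x)=F(x)+\frac\mu2\|x-x_0\|^2$. This function is $(L+1)$-smooth and $\mu$-strongly convex, hence $\mu$-PL. Since $\min F_\mu\ge F_*$, its initial gap is at most $\Delta_F$, and every point of its level set $\Lv_\mu$ satisfies
\[
\Delta(x)+\tfrac\mu2\|x-x_0\|^2\le2\Delta_0+1 .
\]
So $\Lv_\mu\subseteq\Lv$, and on $\Lv_\mu$ the map $\mu(x-x_0)$ is $1$-Lipschitz and bounded by $\sqrt{4\Delta_F+2}$. Both assumptions therefore hold for $F_\mu$ with constants independent of $\mu$. Theorem~\ref{thm:pl} applies with $\epsilon_T\le2\ell^{28}T^{-\alpha}$. Finally, $F\le F_\mu$ and $\min F_\mu\le F_*+\frac\mu2\dist(x_0,X_*)^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:four}}
In this section constants depend only on $\nu,\beta',G_0$, and symbols are local to each construction.

Let $\phi_\omega$ be the Huber function: $\phi_\omega(0)=0$, and $\phi_\omega'(y)$ is $y$ clipped to $[-\omega,\omega]$. It satisfies $\phi_\omega(y)\ge\omega y-\omega^2/2$. For $\omega\le1/2$ we have $|\phi_\omega'(y)-\phi_\omega'(y')|\le|y-y'|^\nu$, and
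\begin{equation}\label{eq:hub}
\E[y]\ge1/2\quad\Longrightarrow\quad\E[\phi_\omega(y)]\ge\omega/4 .
\end{equation}
For $|g|\le a$, let $Q(a,g)$ be the law on $\{-a,a\}$ with mean $g$. Changing first the two atoms and then their probabilities gives
\begin{equation}\label{eq:Q}
W_1\big(Q(a,g),Q(a',g')\big)\le2|a-a'|+|g-g'| .
\end{equation}

\subsection{Part (a): small steps}
Take $F=\phi_\omega$ with $\omega=\min\{1/2,\,G_0/(2\eta T)\}$, exact gradients and $x_0=1$. Then $|v_t|\le\omega$, so $|x_T-1|\le\eta T\omega/G_0\le1/2$. Apply \eqref{eq:hub}.

\subsection{Part (b): skewed noise}
Take $F=\phi_\omega$, $x_0=1$ and $g_t=F'(x_t)+\xi_t$. The $\xi_t$ are independent, and equal $1/2$ with probability $1/3$ and $-1/4$ otherwise.

Let $v^0,u^0,s^0$ be computed from the $\xi_t$ alone. Then $|v_t-v_t^0|\le\omega$ and $|\sqrt{u_t}-\sqrt{u^0_t}|\le\omega$, so $|s_tv_{t+1}-s_t^0v_{t+1}^0|\le C\omega$. For $k\le t$,
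\[
\E[s_t^0\xi_k]=\tfrac16\big(\E[s_t^0\mid\xi_k=\tfrac12]-\E[s_t^0\mid\xi_k=-\tfrac14]\big)\le0,
\]
and this is at most $-c$ for $k=t$. Hence $\E[s_tv_{t+1}]\le-c\gamma+C\omega$. If $\omega$ is a small multiple of $\gamma$, then $\E[x_T]\ge1$. Apply \eqref{eq:hub}.

\subsection{Part (c): a sustained oscillation}
When $\eta\gg\gamma$, Adam follows a frictionless second-order flow. We construct such a flow with an attracting periodic orbit, and then show that Adam stays near the orbit.

\paragraph{The orbit.} For $y\in\R^2$ with $\|y\|\le2$, let
\[
\chi(y)=(1-\|y\|^2)\,(1-y_1y_2,\;1+y_1y_2).
\]
Extend $\chi$ by composing with the projection onto this disc. For small $\rho>0$ consider
\begin{equation}\label{eq:ode}
\dot y=-(1+\rho\chi(y))\circ p,\qquad\dot p=y .
\end{equation}
It has the periodic orbit $\Gamma$ given by $y=(\cos t,\sin t)$, $p=(\sin t,-\cos t)$.

Identify $y,p$ with complex numbers $Y,P$. Then $\dot Y=-P+f$, where $f=-\rho(1-|Y|^2)(P-y_1y_2\bar P)$. The variables $A_\pm=\frac12(Y\pm\mathrm iP)e^{\mp\mathrm it}$ satisfy
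\[
\dot A_\pm=\tfrac12fe^{\mp\mathrm it},\qquad Y=A_+e^{\mathrm it}+A_-e^{-\mathrm it}.
\]
Write $A_+=1+n_1+\mathrm in_0$ and $A_-=n_2+\mathrm in_3$, and put $N=n_1+n_2\cos2t+n_3\sin2t$. To first order, $1-|Y|^2=-2N$ and $f=-2\mathrm i\rho N(e^{\mathrm it}+\frac12e^{-\mathrm it}\sin2t)$. The linearized equations include
\[
\dot n_1=-\tfrac12\rho N\sin^22t,\qquad\dot n_2=\rho N\sin2t,\qquad\dot n_3=-\rho N(\cos2t+\tfrac12\sin2t).
\]
The variable $n_0$ appears on no right-hand side, and accounts for the trivial Floquet multiplier. The monodromy matrix of $(n_1,n_2,n_3)$ is
\[
I+2\pi\rho\begin{pmatrix}-1/4&0&0\\0&0&1/2\\0&-1/2&-1/4\end{pmatrix}+O(\rho^2).
\]
The displayed $3\times3$ matrix has eigenvalues $-1/4$ and $(-1\pm\mathrm i\sqrt{15})/8$. So the three nontrivial multipliers lie in the open unit disc for small $\rho$. A periodic orbit with this property attracts a neighborhood at a uniform exponential rate \cite[Chapter IX, Theorem 11.1]{hartman}.

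Put $a_0=\min\{1/2,G_0\}$, $\bar s=1/(G_0+a_0)$, and
\[
a_j(y)=\frac1{\bar s\,(1+\rho\chi_j(y))}-G_0\qquad(j=1,2).
\]
Fix $\rho$ so small that $\Gamma$ is attracting, $|a_j-a_0|\le a_0/5$, and $a_j$ is $\frac12$-Lipschitz. There are $r_0\in(0,1/4)$ and $\Theta\ge3$ such that every solution starting within $r_0$ of $\Gamma$ stays within $1/4$ of $\Gamma$, and is within $r_0/2$ of $\Gamma$ from time $\Theta$ on.

\paragraph{The launch.} Adam starts with zero momentum, so we use a third coordinate to push $y$ onto $\Gamma$. Let $\kappa=1/(G_0\bar s)\in[1,2]$. For $k\ge2$ and $x=(y,z)$, define
\[
U(x)=\phi_2(\|y\|)+k^2\phi_1\big((z-y_2)_+\big),\qquad x_0=\big(1,\,0,\,\sqrt{1+\kappa}/k\big).
\]
Consider the flow
\begin{equation}\label{eq:ode3}
\dot y=-(1+\rho\chi(y))\circ p,\qquad\dot z=-\kappa p_z,\qquad(\dot p,\dot p_z)=\nabla U(x),
\end{equation}
started at $x_0$ with zero momentum. While $e:=z-y_2\le0$ and $\|y\|\le2$, its $(y,p)$ part is \eqref{eq:ode}.

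Rescale time and $e$ by $k$. As $k\to\infty$, the equations during the initial period with $e>0$ converge to
\[
\dot e=-(1+\kappa)p_z,\qquad \dot p_z=e,\qquad p=(0,-p_z),\qquad e(0)=\sqrt{1+\kappa}.
\]
In this limit $e$ crosses zero transversally, with $p_z=1$. In the original variables, $e$ therefore reaches zero at a time $O(1/k)$, when $(y,p,z,p_z)=((1,0),(0,-1),0,1)+o(1)$.

From then until time $\Theta+1$, the free motion satisfies $\dot e=-\kappa-\cos t+o(1)$ and $e=-\kappa t-\sin t+o(1)$. The first formula keeps $e$ negative up to time $1$, and the second keeps it negative afterwards. We can thus fix $k$ so that $3/4\le\|y\|\le5/4$ on $[0,\Theta+1]$, and so that on $[\Theta,\Theta+1]$ we have $z\le-5/2$ and $(y,p)$ is within $r_0/2$ of $\Gamma$.

\paragraph{The problem.} Let $F=\lambda U$, with $\lambda>0$ so small that $F$ is $1$-smooth and $\|\nabla F\|\le a_0/2$. The oracle returns $\partial_zF$ exactly, and draws coordinate $j=1,2$ from $Q(a_j(y),\partial_jF(x))$. It is bounded by $1$, and satisfies Assumption~\ref{ass:2} with $K=2$ by \eqref{eq:Q}.

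The minimizers are the points with $y=0$ and $z\le0$. Since $U(x_0)\le2$, the initial level set has $\|y\|\le2$ and $z\le3$. Hence the problem belongs to $\mathcal P_\nu$.

\paragraph{Adam follows the flow.} Let $\tau=\sqrt{\eta\gamma\lambda\bar s}$, $\pi_t=\eta\bar s\,v_t/\tau$ and $\xi_t=g_t-\nabla F(x_t)$. Then \eqref{eq:adam} reads
\[
\pi_{t+1}=\pi_t+\tau\Big(\nabla U(x_t)-\frac\gamma\tau\pi_t+\frac{\xi_t}\lambda\Big),\qquad x_{t+1}=x_t-\tau\,\frac{s_t}{\bar s}\circ\pi_{t+1}.
\]
Divide time into blocks of $\lceil\Theta/\tau\rceil$ steps. While $\pi$ stays bounded, this is the Euler scheme for \eqref{eq:ode3} with four errors. Their partial sums over a block are bounded as follows.
\begin{itemize}
\item The third coordinate of $s_t/\bar s$ is $\kappa+O(\lambda)$. This contributes $O(\lambda)$.
\item The friction contributes $O(\gamma/\tau)=O((C_*\lambda)^{-1/2})$.
\item For $j=1,2$ we have $g_{t,j}^2=a_j(y_t)^2$, so $u_{t+1,j}=a_j(y_t)^2+O(\tau+\beta'^t)$. This lag and the use of $\pi_{t+1}$ in place of $\pi_t$ contribute $O(\tau/\lambda)$.
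\item The noise contributes at most $\tau^{1/4}/\lambda$, except with probability $2e^{-c/\sqrt\tau}$ per block, by Lemma~\ref{lem:pin}.
\end{itemize}
We have $\tau\le CT^{-1/6}$. Choose $\lambda$ small, then $C_*$ large, and then $T_0$ large. With probability at least $1/2$, all four errors are then below any prescribed constant in every block.

The vector field is Lipschitz on bounded sets. Gronwall's inequality, applied up to the first deviation larger than $r_0/2$, shows that in each block the scheme stays within $r_0/2$ of the flow from the block's initial state.

The first block therefore ends within $r_0$ of $\Gamma$, with $z\le-2$. Since $\partial_zF\ge0$, the coordinate $z$ never increases. The second term of $U$ stays inactive, and by induction every later block also ends within $r_0$ of $\Gamma$. On this event $1/2\le\|y_t\|\le3/2$ for all $t\le T$. Hence $\E[\Delta_T]\ge\lambda/16$.

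\subsection{Part (d): noise-induced drift}
\paragraph{The problem.} Let $M$ be a large constant, and put $\lambda=M\eta/\sqrt\gamma$ and $\rho=\lambda^\nu/16$. For large $T$ we have $\gamma\le1/2$ and $\lambda\le MC_*\sqrt\gamma\le1$.

Write $x=(y_1,y_2,z)$ and $\bar y=(y_1+y_2)/\sqrt2$. Take $F(x)=\phi_\omega(\bar y)$ with $\omega\le1/8$, and start at $\bar y=1$, $z=0$. For $i=1,2$ put
\[
\vartheta_i(z)=z/\lambda+i\pi/2,\qquad a_i(z)=\sqrt{1/4+\rho\sin\vartheta_i(z)} .
\]
The oracle draws a uniform sign $\sigma$ and returns $\sigma/2$ in the $z$ coordinate. With fresh randomness, it draws coordinate $i$ from
\[
Q\big(a_i(z),\;\partial_iF(x)-\tfrac14\sigma\cos\vartheta_i(z)\big).
\]
This law is well defined because $a_i\ge\sqrt3/4>3/8$. The oracle is unbiased and bounded by $1$. The marginal law of coordinate $i$ is $Q(a_i(z),\partial_iF(x))$, and
\[
2|a_i(z)-a_i(z')|\le\tfrac4{\sqrt3}\,\rho\min\{2,|z-z'|/\lambda\}\le|z-z'|^\nu .
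\]
By \eqref{eq:Q}, the problem belongs to $\mathcal P_\nu$.

\paragraph{The free coordinate.} The scaling of $z$ is deterministic. Hence $z_j=-\sum_{k<j}b_{j,k}\sigma_k$, with deterministic coefficients satisfying
\[
\tfrac12\eta c_l(1-\beta^{j-k})\le b_{j,k}\le\tfrac12\eta c_u .
\]
The momentum of $z$ has second moment at most $\gamma$, so $\E|z_j-z_k|\le\eta c_u(j-k)\sqrt\gamma$.

For $i=1,2$ we have $s_{t,i}=\Psi(u_{t+1,i})$, where $\Psi(u)=1/(G_0+\sqrt u)$ and
\[
u_{t+1,i}=\sum_{j\le t}(1-\beta')\beta'^{t-j}a_i(z_j)^2\in\big[(1-\beta')/8,\,1\big].
\]
On this interval $c\le-\Psi'\le C$.

\paragraph{The drift.} The scaling $s_{t,i}$ is a function of the signs alone. Given all the signs and the gradients before time $k$, the mean of $g_{k,i}$ is $\partial_iF(x_k)-\frac14\sigma_k\cos\vartheta_i(z_k)$. Therefore
\begin{equation}\label{eq:drift}
\E[\bar y_{t+1}-\bar y_t]\ge\eta\Big(\frac1{4\sqrt2}\sum_{k=0}^t\gamma\beta^{t-k}J_{t,k}-C\omega\Big),\qquad J_{t,k}=\sum_{i=1}^2\E[s_{t,i}\,\sigma_k\cos\vartheta_i(z_k)] .
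\end{equation}

Replace $\sigma_k$ by a real variable $\varsigma\in[-1,1]$, and mark the resulting quantities with a tilde. Then $z_k$ is unchanged, $|\tilde z_j-z_j|\le\eta c_u$, and
\begin{align*}
J_{t,k}&=\frac12\sum_{i=1}^2\E\int_{-1}^1\cos\vartheta_i(z_k)\,\partial_\varsigma\tilde s_{t,i}\,d\varsigma,\\
\partial_\varsigma\tilde s_{t,i}&=|\Psi'(\tilde u_{t+1,i})|\,\frac\rho\lambda\sum_{j=k+1}^t(1-\beta')\beta'^{t-j}\,b_{j,k}\cos\vartheta_i(\tilde z_j).
\end{align*}
We use
\[
\cos\vartheta_i(z_k)\cos\vartheta_i(\tilde z_j)\ge\cos^2\vartheta_i(z_k)-|\tilde z_j-z_k|/\lambda,\qquad \cos^2\vartheta_1+\cos^2\vartheta_2=1 .
\]
Keep only $j=t$ among the nonnegative terms, and recall that $\eta/\lambda=\sqrt\gamma/M$. This gives
\[
J_{t,k}\ge\frac{\rho\sqrt\gamma}M\Big(c\,(1-\beta^{t-k})-\frac CM\big(1+\gamma(t-k)\big)\Big),
\]
where $c$ and $C$ do not depend on $M$.

We have $\sum_{n\ge0}\gamma\beta^n(1+\gamma n)\le2$. For $t\ge2/\gamma$ we also have
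\[
\sum_{n=0}^t\gamma\beta^n(1-\beta^n)\ge\frac\beta{1+\beta}-e^{-2}\ge\frac16 .
\]
Fix $M$ large. The sum over $k$ in \eqref{eq:drift} is then at least $c\rho\sqrt\gamma$ for $t\ge2/\gamma$, and at least $-C\rho\sqrt\gamma$ for every $t$. Let $\omega$ be a small multiple of $\rho\sqrt\gamma$. The expected increments are nonnegative once $t\ge2/\gamma$, so for large $T$,
\[
\E[\bar y_T]\ge1-C\frac\eta\gamma\sqrt\gamma\ge1-CC_*\sqrt\gamma\ge\frac12 .
\]
By \eqref{eq:hub}, $\E[\Delta_T]\ge c\rho\sqrt\gamma\ge c\,\eta^\nu\gamma^{(1-\nu)/2}$. \qed

\end{document}
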